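# Inexact lower-level solves make direct search polynomial for nonsmooth bilevel problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study direct search for bilevel problems whose true objective is only Lipschitz and whose lower level is solved by an inexact oracle. With exact values, direct search can need a number of evaluations exponential in the number $n$ of upper-level variables. We prove that random oracle errors remove this obstruction. The error law may be unknown, asymmetric and dependent on the point. The method draws a trial point and accepts it on sufficient decrease, with no averaging and no gradient estimate.

With random directions and a suitable fixed accuracy, it reaches a $(\delta,\eta)$-Goldstein stationary point in $\tilde O(n\delta^{-1}\eta^{-5})$ oracle calls. The exponent $5$ becomes $4$ for smooth error densities. It becomes $3$ for Gumbel errors, which matches the best smoothing methods up to logarithms. Coordinate directions alone also suffice, at a cost cubic in $n$. For nondegenerate piecewise smooth problems, the random-direction method ends near an approximately B-stationary point.

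**Keywords.** Bilevel programming, direct search, inexact oracle, nonsmooth optimization, worst-case complexity.

## Chapter 1. Introduction

We consider the bilevel problem

$$\min_{x\in X}F(x):=f(x,y(x)),\qquad y(x)=\arg\min_{y\in Y}g(x,y), \tag{1.1}$$

where $X\subset\mathbb R^n$ is a box and a black-box solver approximates $y(x)$.

Building on [2], Bojovic [1] treats (1.1) by line searches. He uses coordinate directions for smooth $F$ and a dense sequence of directions for nonsmooth $F$, and he sends the lower-level error to zero geometrically. His nonsmooth guarantees come with no bound on the number of evaluations, and neither do those of [3, 4]. The best published bound we know for direct search on Lipschitz functions [5] contains the factor $\eta^{1-n}$, where $\eta$ is the stationarity tolerance.

Polynomial bounds are known for methods that estimate the gradient of a smoothed objective. For Goldstein radius $\delta$, the bound $O(n^{3/2}\delta^{-1}\eta^{-4})$ of [6] was improved to $O(n\delta^{-1}\eta^{-3})$ in [7] and extended to convex constraints in [8]. Every deterministic method needs exponentially many evaluations [9, 10].

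The direct-search analyses above treat the oracle error as something to suppress. We show that a random error of fixed size is enough to make direct search polynomial. Let $L$ be the Lipschitz constant of $F$ and $\Delta$ the initial gap, and let the errors have size about $\delta\eta/n$. We obtain the following expected numbers of oracle calls, up to logarithms and a common factor $1+\Delta/(\delta\eta)$.

| Directions | Error density | Oracle calls |
|---|---|---|
| coordinate | bounded variation | $n^3(L/\eta)^4$ |
| random | bounded variation | $n(L/\eta)^4$ |
| random | square-integrable derivative | $n(L/\eta)^3$ |
| random | Gumbel | $n(L/\eta)^2$ |

The precise statements are Theorems 3.2.2 and 3.3.2 and Corollary 3.3.3. Section 3.4 strengthens the conclusion to near B-stationarity under a nondegeneracy condition. For general Lipschitz functions this stronger goal is intractable [11]. Chapter 4 adds nonlinear constraints, and Chapter 5 shows that our algorithms are exponentially slow when the error is removed.

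Several ideas come from elsewhere. Evaluation noise is used as an annealing temperature in [12, 13], and it is known to help an evolutionary algorithm on a constructed discrete example [14]. With identically distributed Gumbel errors and simple decrease, our test is Barker's rule [15]. Langevin dynamics and Fisher information are related to smooth stationarity in [16, 17, 18]. We use the IMS localization formula [19], the Davies–Gaffney estimate [20], and a two-stage averaging modelled on the proximal sampler [21].

There are two main difficulties. For a general error law the iteration is not reversible and has no known invariant density. Also, a bound linear in $n$ needs steps so long that near a kink almost all of them may be rejected. Propositions 3.1.3 and 3.3.1 deal with these in turn.

## Chapter 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm. Assumptions 1–3 hold throughout.

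**Assumption 1.** *The box $X$ is compact and $F$ is $L$-Lipschitz on $X$.*

We put $\Delta=F(x_0)-\min_XF$ and fix $\delta>0$ no larger than the shortest side of $X$.

**Assumption 2.** *An oracle call at $x\in X$ returns*
$$\tilde F(x)=F(x)+b(x)+\varepsilon\xi .$$
*Here $b$ is any measurable function with $|b|\le\varepsilon_0$, and $\xi$ is drawn afresh at each call from a density $p_x$ with distribution function $\Phi_x$.*

**Assumption 3.** *There are constants $B$ and $\Lambda$ such that every $p_x$ has total variation at most $B$, $\int p_x^2\ge1/B$, and $\sup_t|\Phi_x(t)-\Phi_z(t)|\le\Lambda|x-z|$.*

The *order* of the errors is $m=1$ in general. We may take $m=2$ if also $\int(p_x')^2\le B$, and $m=\infty$ if every $p_x$ is a Gumbel density. For $m=\infty$, the expressions $|t|^{1+m}$ and $\kappa^{2m}$ below mean zero.

If $|\xi|\le1$, then $\int p_x^2\ge1/2$ automatically. A typical example is a solver with isotropic Gaussian error and an objective $f(x,y)=f_0(x)+c(x)^\top y$, where $c$ is Lipschitz and bounded away from zero. A deterministic oracle with bounded error, as in [1], is covered if the user adds the term $\varepsilon\xi$.

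**Definition 2.1.** Let $\partial_\delta F(x)$ be the smallest closed convex set containing $\nabla F(z)$ for almost every $z\in X$ with $|z-x|<\delta$. With $N_X$ the normal cone, set
$$G_\delta(x)=\min_{\hat x\in X,\ |\hat x-x|<\delta}\operatorname{dist}\big(0,\ \partial_\delta F(x)+N_X(\hat x)\big).$$
We call $x$ *$(\delta,\eta)$-stationary* if $G_\delta(x)\le\eta$.

Away from the boundary this is Goldstein's notion [22]. Clearly $G_\delta\le L$, and $G_{2\delta}(z)\le G_\delta(x)$ when $|z-x|\le\delta$.

A limit $\bar x$ of $(\delta_j,\eta_j)$-stationary points with $\delta_j,\eta_j\to0$ is Clarke–Jahn stationary. Indeed, a direction $d$ feasible at $\bar x$ is feasible at all nearby points of $X$. Hence there are interior points $z_j\to\bar x$ with $\nabla F(z_j)^\top d\ge-o(1)$.

The constants $c,C$, and those hidden in $O$, $\lesssim$ and $\asymp$, depend only on $B$.

## Chapter 3. The box constrained case

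### 3.1 The algorithm model

**Algorithm DS**

**Data.** $x_0\in X$, stepsize $\alpha>0$, $\gamma\ge0$, mean run length $N\ge1$.

**Step 0.** Set $k=0$.

**Step 1.** With probability $1/(N+1)$, stop and return $x_{\rm out}=x_k$.

**Step 2.** Draw a trial point $z_k$.

**Step 3.** If $z_k\in X$, call the oracle at both $x_k$ and $z_k$, and set $x_{k+1}=z_k$ if
$$\tilde F(z_k)\le\tilde F(x_k)-\gamma|z_k-x_k|^2 .$$
In all other cases set $x_{k+1}=x_k$. Increase $k$ and go to Step 1.

The expected number of oracle calls is at most $2N$, and all are made in $X$. The trial rules are given in Sections 3.2 and 3.3. Each comes with a probability measure $\mu$ for which
$$q(dx,dz)=\mu(dx)\,\mathbb P(z_k\in dz\mid x_k=x)$$
is symmetric on $X\times X$.

Our bounds use the quantities
$$\kappa=\frac{\alpha L}{\varepsilon},\qquad \ell=\log\Big(e\,nN\big(1+\tfrac{\operatorname{diam}X}{\alpha}\big)\Big),$$
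$$\mathcal R=\frac{L^2}{\kappa^2}\,\frac{\Delta/\varepsilon+n}{N}+L^2\kappa^{2m}+\delta^2(\Lambda L+\gamma)^2+\frac{\varepsilon_0^2}{\alpha^2}.$$
We always have $\kappa\le1$. We may also assume
$$n\varepsilon\le L\delta,\qquad \ell\Lambda\delta\le1,\qquad \ell\gamma\delta\le L,\qquad\varepsilon_0\le\alpha L, \tag{3.1}$$
since otherwise the bounds in our theorems exceed $L^2$ and are trivial. In particular $n\alpha\le\kappa\delta$.

#### 3.1.1 Preliminary Results

For a pair $(x,z)$, write $\psi=\psi(x)$ and $\psi'=\psi(z)$, and similarly for other functions. Let $a$ be the probability that Step 3 accepts $z$ from $x$, and $a'$ the probability for the reverse move. Put
$$D=F(z)-F(x),\qquad \rho=\Lambda|x-z|+\frac{\gamma|x-z|^2+\varepsilon_0}{\varepsilon},\qquad\vartheta=|D/\varepsilon|^{1+m}+\rho .$$
The first lemma identifies a local temperature.

**Lemma 3.1.1.** *The function $T(x)=\varepsilon/(4\int p_x^2)$ takes values in $\mathbb T=[\varepsilon/(2B),B\varepsilon/4]$ and is $C\varepsilon\Lambda$-Lipschitz. There is $s\in(0,1]$, depending only on $B$, such that on the symmetric set of pairs*
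$$\mathcal A=\{|D|/\varepsilon+\rho\le s\}$$
*we have $a,a'\in[1/4,3/4]$ and $\log(a/a')=-D/T(x)+O(\vartheta)$.*

*Proof.* The range of $T$ follows from $\sup p_x\le B/2$. Integration by parts gives
$$\Big|\int p_x^2-\int p_z^2\Big|=\Big|\int(\Phi_x-\Phi_z)\,d(p_x+p_z)\Big|\le2B\Lambda|x-z|,$$
which proves the Lipschitz bound.

Let $\Psi$ be the distribution function of the difference of two independent samples from $p_x$. Its density $k(t)=\int p_x(u+t)p_x(u)\,du$ is even, bounded by $B/2$, and $B^2/2$-Lipschitz. If $m=2$, then also
$$0\le k(0)-k(t)=\tfrac12\int\big(p_x(u+t)-p_x(u)\big)^2du\le Bt^2/2 .$$
If $m=\infty$, then $\Psi$ is logistic. Since $k(0)=\varepsilon/(4T(x))$, in every case
$$\Psi(t)=\frac1{1+e^{-\varepsilon t/T(x)}}+O(|t|^{1+m}),\qquad|t|\le1 .$$
Replacing $p_z$ by $p_x$ changes the probability of either test by at most $\Lambda|x-z|$, as one sees by conditioning on the error at $x$. Hence $a=\Psi(-D/\varepsilon)+O(\rho)$ and $a'=\Psi(D/\varepsilon)+O(\rho)$. Choose $s$ small and take logarithms. □

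From now on $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on the domain of the function. For a constant $T>0$ put
$$\nabla_T\varphi=\nabla\varphi+\frac{\varphi\,\nabla F}{2T}.$$
Let $Q_c$ be the open cube with centre $c\in\mathbb R^n$ and side $r=\delta/\sqrt n$. Let $\chi_c(x)=\prod_i\sqrt{2/r}\,\cos(\pi(x_i-c_i)/r)$ on $Q_c$, and $\chi_c=0$ elsewhere. For every unit vector $d$ we have $\int(d^\top\nabla\chi_c)^2dc=\pi^2/r^2$. Therefore
$$\int\chi_c(x)^2dc=1,\qquad\int(\chi_c-\chi_c')^2dc\le\frac{\pi^2n|x-z|^2}{\delta^2}, \tag{3.2}$$
$$\int\|\nabla_T(\chi_c\varphi)\|^2dc=\|\nabla_T\varphi\|^2+\frac{\pi^2n^2}{\delta^2}\|\varphi\|^2 . \tag{3.3}$$

**Lemma 3.1.2.** *For every Lipschitz $\varphi:X\to\mathbb R$ and every $T>0$,*
$$\|G_\delta\varphi\|^2\le4T^2\Big(\|\nabla_T\varphi\|^2+\frac{\pi^2n^2}{\delta^2}\|\varphi\|^2\Big).$$

*Proof.* Let $w=\chi_c\varphi\ne0$. The cube $Q_c$ meets at most one of any two opposite faces of $X$. So some $\hat x\in Q_c\cap X$ lies on all the faces that it meets. By the divergence theorem, $\int_X\nabla(w^2)\in N_X(\hat x)$. Moreover,
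$$\int_Xw^2\nabla F+T\int_X\nabla(w^2)=2T\int_Xw\,\nabla_Tw .$$
For every $x\in Q_c\cap X$, the left side divided by $\|w\|^2$ lies in $\partial_\delta F(x)+N_X(\hat x)$. Thus $\|G_\delta w\|\le2T\|\nabla_Tw\|$. Square, integrate over $c$, and use (3.2) and (3.3). □

The counterpart of $\|\nabla_T\varphi\|^2$ for the algorithm is the energy
$$\mathcal E_T(\psi)=\iint_{\mathcal A}\big(\psi e^{-D/4T}-\psi'e^{D/4T}\big)^2dq .$$
To measure the failure of reversibility, put $\tau=n\ell\,|T(x)-T(z)|/\varepsilon$ and, for a large constant $C$,
$$\Theta=\begin{cases}\big(\vartheta^2+\tau^2+(\Lambda\delta D/\varepsilon)^2\big)e^{C\tau}&\text{on }\mathcal A,\\ e^{C(|D|/\varepsilon+\tau)}&\text{off }\mathcal A,\end{cases}\qquad\quad\bar\Theta=\sup_{\psi\ge0,\ \|\psi\|=1}\iint\Theta\,\psi\psi'\,dq .$$

**Proposition 3.1.3.** *Start Algorithm DS from a random point whose expected objective value is at most $\min F+\Delta+Cn\ell\varepsilon$. Suppose that the initial law and all trial laws on $X$ have $\mu$-densities at most $e^{Cn\ell}$, and that trial steps have mean square length at most $\sigma^2$. Let $W\ge0$ be bounded and satisfy*
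$$\|W\psi\|^2\le A\,\mathcal E_T(\psi)+A_0\|\psi\|^2\qquad\text{for all }T\in\mathbb T,\ \psi\ge0 . \tag{3.4}$$
*Then*
$$\mathbb E\,W(x_{\rm out})^2\lesssim A_0+A\Big(\frac{\Delta/\varepsilon+n\ell}{N}+\frac{n\sigma^2}{\delta^2}+\bar\Theta\Big).$$

*Proof.* **(i) Balance.** Mix the initial law with $\mu$, giving $\mu$ the weight $\alpha/(2\operatorname{diam}X)\le1/2$. This at worst halves the expectation to be bounded, and it raises the mean initial value by at most $\alpha L\le\varepsilon$.

Let $\nu_0$ be the new initial density, $\nu$ the density of $x_{\rm out}$, and $\mathcal K$ the transition kernel of Steps 2–3. The stopping rule gives
$$N(\nu-\nu\mathcal K)=\nu_0-\nu .$$
Since $0\le\nu\mathcal K\le\nu+e^{Cn\ell}$, we get $\nu_0/(N+1)\le\nu\le\nu_0+Ne^{Cn\ell}$. Hence $|\log\nu|\lesssim n\ell$.

Put $\psi=\sqrt\nu$ and integrate the balance equation against $V(x)=F(x)+T(x)\log\nu(x)$. This gives
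$$N\iint a\,\psi^2\,(V-V')\,dq=\int V(\nu_0-\nu)\,d\mu\le\Delta+Cn\ell\varepsilon . \tag{3.5}$$
With $t=\log(\psi/\psi')-D/(2T(x))$, we have
$$V-V'=T(x)\big(2t+O(\tau)\big).$$

**(ii) Pairs outside $\mathcal A$.** The inequality $\log u\ge-1/u$ gives $\psi^2(\log(\psi/\psi')-\beta)\ge-e^\beta\psi\psi'$ for every $\beta$. Take $\beta=C(|D|/\varepsilon+\tau)$. Whatever the value of $a$, the integrand in (3.5) is then at least $-C\varepsilon\Theta\psi\psi'$.

**(iii) Pairs in $\mathcal A$.** By symmetry we may replace the integrand by $\frac12(a\psi^2-a'\psi'^2)(V-V')$. Let $u=\log(\psi\sqrt a/(\psi'\sqrt{a'}))$. Lemma 3.1.1 gives $u=t+O(\vartheta)$, so the new integrand equals
$$T(x)\sqrt{aa'}\;\psi\psi'\,(2u+\beta)\sinh u,\qquad|\beta|\lesssim\vartheta+\tau .$$
Separating the cases $|u|\ge|\beta|$ and $|u|<|\beta|$ shows that
$$(2u+\beta)\sinh u\ge u\sinh u-\beta\sinh\beta\ge2\sinh^2(u/2)-\beta^2e^{|\beta|}.$$
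The addition formula for $\sinh$ gives
$$\sinh^2(t_1/2)\lesssim\sinh^2(t_2/2)+(t_1-t_2)^2\qquad\text{when }|t_1-t_2|\lesssim1 . \tag{3.6}$$
Let $E=4\psi\psi'\sinh^2(t/2)$, which is the integrand of $\mathcal E_T(\psi)$ with $T=T(x)$. Combining (ii) and (iii) with (3.5) and (3.6), we obtain
$$\iint_{\mathcal A}E\,dq\lesssim\frac{\Delta/\varepsilon+n\ell}N+\bar\Theta . \tag{3.7}$$

**(iv) Freezing the temperature.** Let $T_c$ be the value of $T(\cdot)$ at the projection of $c$ onto $X$. For $x\in Q_c\cap X$ we have $|D/T_c-D/T(x)|\lesssim\Lambda\delta|D|/\varepsilon$. By (3.6), the integrand of $\mathcal E_{T_c}(\chi_c\psi)$ is at most a constant times
$$\chi_c^2\Big(E+(\Lambda\delta D/\varepsilon)^2\psi\psi'\Big)+\psi'^2(\chi_c-\chi_c')^2 .$$
Apply (3.4) to $\chi_c\psi$ with $T=T_c$ and integrate over $c$. The left side becomes $\int W^2\nu\,d\mu$, and (3.2) and (3.7) bound the right side. □

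It remains to prove (3.4) and to estimate $\bar\Theta$ for each trial rule.

### 3.2 Coordinate directions

In this section we suppose that $X$ is tiled by cubes of side $\alpha$ and that $x_0$ lies in the mesh $\mathcal M$ of their centres. The measure $\mu$ is uniform on $\mathcal M$.

**Trial rule C.** Set $z_k=x_k+\alpha d_k$, with $d_k$ uniform on $\{\pm e_1,\dots,\pm e_n\}$.

#### 3.2.1 Convergence Analysis

Assume $\kappa\sqrt n\le c$. By (3.1), neighbouring mesh points have $|D|/\varepsilon\le\kappa$ and $\rho\le3\kappa$. So all such pairs lie in $\mathcal A$.

**Proposition 3.2.1.** *Inequality (3.4) holds with $W=G_{2\delta}$, $A=CnL^2/\kappa^2$ and $A_0=C(n\varepsilon/\delta)^2$.*

*Proof.* For $v\in\mathcal M$, let $\omega_v(x)$ be the product over $i$ of the factors $\cos^2(\pi(x_i-v_i)/(2\alpha))$, each set to zero when $|x_i-v_i|>\alpha$. Between an outermost node and the adjacent face, replace that node's factor by $1$. Then $\sum_v\omega_v=1$, and every factor has integral $\alpha$.

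Put $k_v=\psi(v)e^{F(v)/2T}$ and
$$k=\Big(\sum_v\omega_vk_v^2\Big)^{1/2},\qquad\varphi=k\,e^{-F/2T}.$$
On the support of $\omega_v$, the function $F/T$ varies by $O(\kappa\sqrt n)=O(1)$. Hence $\varphi^2\asymp\sum_v\omega_v\psi(v)^2$. Since $\alpha\sqrt n\le\delta$, it follows that
$$\|\varphi\|\asymp\|\psi\|,\qquad\|G_{2\delta}\psi\|\lesssim\|G_\delta\varphi\| .$$

Fix all coordinates except $x_i$. Between two consecutive nodes, $k^2=U_0^2\cos^2\theta+U_1^2\sin^2\theta$ with $d\theta/dx_i=\pi/(2\alpha)$. Here $U_0$ and $U_1$ are weighted Euclidean norms of the values $k_v$ on the two layers, with the same weights. By Cauchy–Schwarz, $(U_0+U_1)\sin\theta\cos\theta\le k$. Therefore
$$|\partial_ik|\le\frac\pi{2\alpha}|U_1-U_0| .$$
By the triangle inequality, $|U_1-U_0|^2$ is at most the weighted sum of $(k_{v+\alpha e_i}-k_v)^2$. Beyond the outermost nodes, $\partial_ik=0$.

Now integrate, using $\nabla_T\varphi=e^{-F/2T}\nabla k$ and the fact that $q$ gives each ordered edge the mass $\mu(v)/(2n)$. We get $\|\nabla_T\varphi\|^2\lesssim n\alpha^{-2}\mathcal E_T(\psi)$. Lemma 3.1.2 concludes the proof, because $\varepsilon/\alpha=L/\kappa$. □

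**Theorem 3.2.2.** *If $\kappa\sqrt n\le c$, Algorithm DS with rule C satisfies*
$$\mathbb E\,G_{2\delta}(x_{\rm out})^2\le C\ell^2\big((n\varepsilon/\delta)^2+n\mathcal R\big).$$

*Proof.* All densities are at most $|\mathcal M|\le e^{n\ell}$, and $\sigma=\alpha$. On every edge,
$$\vartheta\le\kappa^{1+m}+\kappa\Lambda\delta+\kappa\gamma\delta/L+\varepsilon_0/\varepsilon,\qquad\tau\lesssim\ell\kappa\Lambda\delta\le1 .$$
Thus $\bar\Theta\lesssim\ell^2\kappa^2\mathcal R/L^2$. Apply Propositions 3.1.3 and 3.2.1. □

With random errors, the $2n$ coordinate directions are therefore enough for every Lipschitz objective.

### 3.3 A more efficient algorithm

Let $\Pi:\mathbb R^n\to X$ fold space onto $X$ by repeated reflection in the faces. The measure $\mu$ is now uniform on $X$. Fix an integer $0\le J\le\lceil\log_2n\rceil$.

**Trial rule R.** Draw $j$ uniformly from $\{0,\dots,J\}$ and $Z\sim\mathcal N(0,I_n)$. Set $z_k=\Pi(x_k+2^{-j/2}\alpha Z)$.

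#### 3.3.1 Convergence Analysis

We assume, for a sufficiently small $c$, that
$$\kappa^2\ell\le c,\qquad2^{-J}n\kappa^2\le c . \tag{3.8}$$

Let $P_t\varphi(x)=\mathbb E\,\varphi(\Pi(x+\sqrt tZ))$. This is the symmetric Neumann heat semigroup of $X$, and we write $q_t=\mu(dx)P_t(x,dz)$. We need three standard facts, in which $v$ is any $\lambda$-Lipschitz function and $\beta\in\mathbb R$.

- **(P1)** $|\nabla P_t\varphi|^2\le P_t|\nabla\varphi|^2$ and $|\nabla P_t\varphi|^2\le t^{-1}P_t(\varphi^2)$.
- **(P2)** If $z\sim P_t(x,\cdot)$, then $\mathbb E\,e^{\beta(v(z)-P_tv(x))}\le e^{\beta^2\lambda^2t/2}$.
- **(P3)** If $\psi\ge0$, then $\iint e^{\beta(v-v')}\psi\psi'\,dq_t\le e^{\beta^2\lambda^2t/2}\|\psi\|^2$.

Fact (P1) follows by differentiating the Gaussian integral, and (P2) is Gaussian concentration. Fact (P3) is the Davies–Gaffney estimate. To check it, let $w_t=P_t(e^{-\beta v}\psi)$. Then
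$$\frac d{dt}\|e^{\beta v}w_t\|^2=-\int e^{2\beta v}\big(|\nabla w_t|^2+2\beta w_t\nabla v^\top\nabla w_t\big)\le\beta^2\lambda^2\|e^{\beta v}w_t\|^2,$$
and Gronwall's inequality and Cauchy–Schwarz give (P3).

In both (P2) and (P3), a deviation larger than $u$ has mass at most $2e^{-u^2/(2\lambda^2t)}$, provided $\|\psi\|\le1$. Unlike (P2), fact (P3) involves no centring term, which could be as large as $\lambda\sqrt{nt}$. This is where a factor $n$ is saved.

Put $R=3\alpha\sqrt{n\ell}$. A trial step is longer than $R$ with probability at most $e^{-2\ell}$. If $|x-z|\le R$, then (3.1) gives
$$\rho\le3\sqrt\ell\,\kappa\Lambda\delta+9\ell\kappa\gamma\delta/L+\varepsilon_0/\varepsilon\le13\kappa\le s/2 . \tag{3.9}$$

**Proposition 3.3.1.** *For every $T\in\mathbb T$ and every nonnegative $\psi\in L^2$, there is a Lipschitz function $\varphi$ with*
$$\|\psi-\varphi\|^2+\alpha^2\|\nabla_T\varphi\|^2\lesssim\ell\big(\mathcal E_T(\psi)+e^{-\ell}\|\psi\|^2\big).$$

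*Proof.* Normalize so that $\|\psi\|=1$ and $\alpha=1$. Then $v=F/\varepsilon$ is $\kappa$-Lipschitz. Let $t_j=2^{-j}$, and let $M_j$ be $\mathcal E_T(\psi)$ with $q_{t_j}$ in place of $q$. Then
$$\sum_jM_j=(J+1)\mathcal E_T(\psi)\lesssim\ell\,\mathcal E_T(\psi).$$
By (3.8), for $\lambda=\kappa$ and $t\le1$, a deviation of $s/16$ in (P2) or (P3) has mass at most $2e^{-4\ell}$.

**(i) The points where long steps fail carry little mass.** Let
$$\mathcal B_j=\{x:\ |P_{t_j}v(x)-v(x)|>s/8\}.$$
Since $|P_{t_J}v-v|\le\kappa\sqrt{nt_J}$, the set $\mathcal B_J$ is empty by (3.8). For $j\ge1$, let $\psi_j$ equal $\psi$ on $\mathcal B_{j-1}\setminus\mathcal B_j$ and zero elsewhere. The semigroup property gives
$$\|P_{t_j}\psi_j\|^2=\iint\psi_j\psi_j'\,dq_{t_{j-1}} .$$
By (P3), pairs with $|v-v'|>s/16$ contribute at most $2e^{-4\ell}$. Given $x\in\mathcal B_{j-1}$, the remaining pairs have probability at most $2e^{-4\ell}$ by (P2). By Cauchy–Schwarz they contribute $O(e^{-2\ell})$. Hence $\|P_{t_j}\psi_j\|\lesssim e^{-\ell}$.

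If $x\notin\mathcal B_j$ and $z\sim P_{t_j}(x,\cdot)$, then $(x,z)\in\mathcal A$ with probability at least $1/2$, by (P2) and (3.9). Restrict the integral $M_j$ to $x\in\mathcal B_{j-1}\setminus\mathcal B_j$ and expand the square. This gives
$$M_j\ge c\|\psi_j\|^2-2\langle P_{t_j}\psi_j,\psi\rangle\ge c\|\psi_j\|^2-Ce^{-\ell}.$$
The sets $\mathcal B_{j-1}\setminus\mathcal B_j$ cover $\mathcal B_0$, so
$$\int_{\mathcal B_0}\psi^2d\mu\lesssim\ell\big(\mathcal E_T(\psi)+e^{-\ell}\big). \tag{3.10}$$

**(ii) Construction of $\varphi$.** Write $P=P_{1/2}$ and set
$$w=e^{-F/2T},\qquad k=\frac{P\psi}{Pw},\qquad\varphi=w\,Pk,$$
$$I=\iint\big(\psi(x)-k(u)w(x)\big)^2\,q_{1/2}(du,dx).$$
Jensen's inequality gives $\|\psi-\varphi\|^2\le I$. Since $\nabla_T\varphi=w\nabla Pk$, (P1) and symmetry give
$$\|\nabla_T\varphi\|^2\le\int|\nabla k|^2\,P(w^2)\,d\mu .$$
At a point $u$, the vector $(Pw)\nabla k$ is the gradient of $P(\psi-k(u)w)$, with the number $k(u)$ held fixed. The second part of (P1) therefore gives $\int(Pw)^2|\nabla k|^2d\mu\le2I$.

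Jensen's inequality gives $(Pw)^2\ge e^{-PF/T}$, and (P2) gives $P(w^2)\lesssim e^{-PF/T}$. Hence $\|\nabla_T\varphi\|^2\lesssim I$.

**(iii) Estimate of $I$.** Draw $u\sim\mu$, and then draw $x$ and $z$ independently from $P(u,\cdot)$. The pair $(x,z)$ has law $q_1$. Put $\hat w=w\,e^{PF(u)/2T}$. We have
$$\psi(x)-k(u)w(x)=\frac{\mathbb E[\psi w'-w\psi'\mid u,x]}{Pw(u)},$$
and so $I\le\mathbb E(\psi\hat w'-\hat w\psi')^2$. Consider the event
$$|v(x)-Pv(u)|\le s/4,\qquad|v(z)-Pv(u)|\le s/4,\qquad|x-z|\le R .$$
On this event $(x,z)\in\mathcal A$ and $\hat w\hat w'\lesssim1$. Since
$$(\psi\hat w'-\hat w\psi')^2=\hat w\hat w'\big(\psi e^{-D/4T}-\psi'e^{D/4T}\big)^2,$$
the event contributes $O(M_0)$.

On its complement, bound the square by $\psi^2\hat w'^2+\hat w^2\psi'^2$. By symmetry it suffices to treat the first term. We may thus draw $x\sim\psi^2\mu$, then $u\sim P(x,\cdot)$, then $z\sim P(u,\cdot)$, and integrate $\hat w'^2$ over the complement. By (P2), $\mathbb E[\hat w'^4\mid x,u]\lesssim1$.

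Failure of the first condition depends only on $(x,u)$, so it contributes at most a constant times its probability. The function $Pv$ is $\kappa$-Lipschitz and $\mathbb E[Pv(u)\mid x]=P_1v(x)$. By (P2), this probability is at most $\int_{\mathcal B_0}\psi^2d\mu+2e^{-4\ell}$.

The other two conditions fail with probability $O(e^{-2\ell})$, and they contribute $O(e^{-\ell})$ by Cauchy–Schwarz. Together with (3.10), this gives the required bound on $I$. □

We can now prove the main result.

**Theorem 3.3.2.** *Under (3.8), Algorithm DS with rule R satisfies, for every $x_0\in X$,*
$$\mathbb E\,G_\delta(x_{\rm out})^2\le C\ell^4\big((n\varepsilon/\delta)^2+\mathcal R\big).$$

*Proof.* We check the hypotheses of Proposition 3.1.3, with $\sigma^2=n\alpha^2$.

**Inequality (3.4).** Take $\varphi$ from Proposition 3.3.1. We have
$$\|G_\delta\psi\|\le L\|\psi-\varphi\|+\|G_\delta\varphi\|,\qquad\|\varphi\|\le\|\psi\|+\|\psi-\varphi\| .$$
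Use Lemma 3.1.2, together with $n\varepsilon/\delta\le L$ and $e^{-\ell}\le1/N$. This gives (3.4) for $W=G_\delta$, with
$$A=C\ell L^2/\kappa^2,\qquad A_0=A/N+C(n\varepsilon/\delta)^2 .$$

**Estimate of $\bar\Theta$.** Let $\psi\ge0$ with $\|\psi\|=1$. The measure $\psi\psi'dq$ has mass at most $1$. By (P3) and the inequality $2\psi\psi'\le\psi^2+\psi'^2$, outside a set of mass $O(e^{-2\ell})$ we have
$$|D|/\varepsilon\le2\kappa\sqrt\ell,\qquad\tau\lesssim\ell^{3/2}\kappa\Lambda\delta,\qquad|x-z|\le R .$$
By (3.1), (3.8) and (3.9), these pairs lie in $\mathcal A$ and satisfy $\Theta\lesssim\ell^3\kappa^2\mathcal R/L^2$.

For all pairs, $\Theta\lesssim e^{C(|D|/\varepsilon+\tau)}$ with a larger constant $C$. By (3.1), the functions $F/\varepsilon$ and $n\ell T(\cdot)/\varepsilon$ are $C\kappa/\alpha$-Lipschitz. So (P3) gives $\iint\Theta^2\psi\psi'dq\lesssim1$, and by Cauchy–Schwarz the exceptional set contributes $O(e^{-\ell})$. Hence
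$$\bar\Theta\lesssim\ell^3\kappa^2\mathcal R/L^2+1/N .$$

**The starting point.** Since $\mathcal B_J$ is empty, a trial from $x_0$ with $j=J$ gives a pair in $\mathcal A$ with probability at least $1/2$. Each trial from $x_0$ is therefore accepted with probability at least $1/(8(J+1))$. The algorithm stops before its first move with probability $O(\ell/N)$, and this event contributes $O(\ell L^2/N)$.

Conditionally on a first move, the rest of the run is a new run started from the first accepted point. The trial densities are at most $(C(1+2^{J/2}\operatorname{diam}X/\alpha))^n\le e^{Cn\ell}$. The density of the first accepted point is at most $8(J+1)$ times the trial density. In particular, its mean objective value exceeds $F(x_0)$ by $O(\ell L\alpha\sqrt n)=O(n\ell\varepsilon)$.

Proposition 3.1.3 now gives the stated bound. □

#### 3.3.2 Choice of the parameters

Fix $\eta\le L$ and a large constant $C_1$. Put
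$$\ell_0=\log\frac{e\,nL\operatorname{diam}X}{\delta\eta},\qquad\eta_0=\frac{\eta}{C_1\ell_0^2}.$$
The notation $\tilde O$ hides powers of $\ell_0$.

**Corollary 3.3.3.** *Let $\varepsilon=\delta\eta_0/n$. Use rule R with $J=\lceil\log_2n\rceil$ and*
$$\kappa=\min\big\{(\eta_0/L)^{1/m},(\eta_0/\eta)^{1/2}\big\},\qquad\alpha=\frac{\kappa\varepsilon}L,\qquad N=\frac{L^2}{\kappa^2\eta_0^2}\Big(\frac\Delta\varepsilon+n\Big).$$
*Suppose that $\delta(\Lambda L+\gamma)\le\eta_0$ and $\varepsilon_0\le\alpha\eta_0$. Then $\mathbb E\,G_\delta(x_{\rm out})^2\le\eta^2$, and the expected number of oracle calls is*
$$\tilde O\bigg(n\Big(\frac L\eta\Big)^{2+2/m}\Big(1+\frac\Delta{\delta\eta}\Big)\bigg).$$

*Proof.* These choices give $\ell\lesssim\ell_0+\log C_1$ and $(n\varepsilon/\delta)^2+\mathcal R\le5\eta_0^2$. For $C_1$ large, (3.8) holds and Theorem 3.3.2 gives the claim. □

The two side conditions hold automatically for simple decrease and identically distributed errors.

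For rule C, keep the same $\varepsilon$, take $\kappa=\eta_0/(L\sqrt n)$, multiply the formula for $N$ by $n$, and strengthen the side conditions by a factor $\sqrt n$. Theorem 3.2.2 then gives the first row of the table in Chapter 1, with radius $2\delta$.

Rule R also works with a single stepsize. Take $J=0$ and reduce $\kappa$ to $\sqrt{c/n}$ if necessary. This costs at most one more factor $n$.

### 3.4 Piecewise smooth objective

Bilevel objectives can have concave kinks, where Clarke–Jahn stationarity holds although descent is possible. We show that the algorithm also avoids such points when the kinks are nondegenerate. Write $\zeta^\pm$ for the positive and negative parts of a vector $\zeta$.

**Assumption 4.** *There are $K\ge1$, $M\ge0$ and $\delta_0>0$ such that every $\bar x\in X$ admits:*

- *a bijection $\Gamma$ of $\mathbb R^n$, affine on each orthant, with $\Gamma$ and $\Gamma^{-1}$ both $K$-Lipschitz;*
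- *a set $\mathcal Z=\{\zeta:\zeta_i\ge0\text{ for }i\in I_0\}$, for some index set $I_0$;*
- *a function $\hat f:\mathbb R^{2n}\to\mathbb R$ with $M$-Lipschitz gradient.*

*Whenever $|\Gamma(\zeta)-\bar x|<\delta_0$, we have $\Gamma(\zeta)\in X$ if and only if $\zeta\in\mathcal Z$, and in that case $F(\Gamma(\zeta))=\hat f(\zeta^+,\zeta^-)$.*

For example, let $f$ have a Lipschitz gradient, let $Y$ be a box, and let $g$ be quadratic and strictly convex in $y$. Suppose that the KKT reformulation satisfies MPEC-LICQ [23] at every feasible point. Then Assumption 4 holds.

To see this near a given point, drop the inactive lower-level bounds and treat those with positive multipliers as equalities. The KKT equations then define an affine space. On it, MPEC-LICQ makes the remaining lower-level slacks, their multipliers and the active upper-level slacks independent. Complete them to a coordinate system, and replace each complementary slack–multiplier pair by $(\zeta_i^+,\zeta_i^-)$. The map $\zeta\mapsto x$ is bi-Lipschitz because the reduced problem has a unique primal–dual solution, which is Lipschitz in $x$. Compactness gives uniform constants.

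Define
$$S_\delta(x)=\inf_{\hat x\in X,\ |\hat x-x|<\delta}\ \sup\{-F'(\hat x;d):\ d\text{ feasible at }\hat x,\ |d|\le1\}.$$
The supremum vanishes exactly at the B-stationary points.

**Theorem 3.4.1.** *Let Assumption 4 and (3.8) hold, and let $\delta\le\delta_0/3$. Algorithm DS with rule R satisfies*
$$\mathbb E\,S_\delta(x_{\rm out})^2\lesssim K^8\ell^4\big((n\varepsilon/\delta)^2+\mathcal R\big)+K^4M^2\delta^2 .$$

*Proof.* Since $S_\delta\le L$, we may assume (3.1) and $K^2M\delta\le L$. It suffices to replace Lemma 3.1.2 in the proof of Theorem 3.3.2 by
$$\|S_\delta\varphi\|^2\lesssim K^8T^2\Big(\|\nabla_T\varphi\|^2+\frac{n^2}{\delta^2}\|\varphi\|^2\Big)+K^4M^2\delta^2\|\varphi\|^2 . \tag{3.11}$$

By (3.3), we may suppose that $\varphi$ is supported in a cube of diameter $\delta$. Pass to the coordinates $\zeta$ attached to a feasible point of this cube, and weight all integrals by $\mathcal J=|\det D\Gamma|\mathbf 1_{\mathcal Z}$. This multiplies $\|\nabla_T\varphi\|$ by at most $K$. Localize again, now to open cubes $Q$ of diameter $\delta/K$ in $\zeta$. Inequality (3.11) follows if every localized function $w$ satisfies
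$$\|S_\delta w\|\le2K^3T\|\nabla_Tw\|+K^2M\delta\|w\| . \tag{3.12}$$

Choose $\zeta^0\in Q\cap\mathcal Z$ on all the coordinate hyperplanes that meet $Q$. Let $g_i^-$ and $g_i^+$ be the left and right partial derivatives of $F\circ\Gamma$ at $\zeta^0$, with $g_i^-=-\infty$ if the left side is infeasible. Put
$$\beta_i=\begin{cases}0&\text{if }g_i^-\le0\le g_i^+,\\ \min(|g_i^-|,|g_i^+|)&\text{otherwise.}\end{cases}$$
In each coordinate of the second kind, move $\zeta^0$ slightly to the side attaining the minimum. At the new point, $F\circ\Gamma$ decreases at rate at most $|\beta|+o(1)$ along feasible unit directions. Hence $S_\delta\le K|\beta|$ on $\Gamma(Q\cap\mathcal Z)$.

Define a vector field $U$ on $Q\cap\mathcal Z$ as follows. On each side of $\{\zeta_i=0\}$, the component $U_i$ has the sign opposite to that side's slope $g_i^\pm$. Its modulus is $\beta_i$ if it points away from the hyperplane, and $\beta_i/K^2$ otherwise.

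Two adjacent linear pieces of $\Gamma$ agree on a hyperplane, so their determinants differ in modulus by a factor at most $K^2$. Thus $\mathcal JU_i$, taken as zero outside $\mathcal Z$, is nondecreasing in $\zeta_i$ on $Q$. It follows that $\int\mathcal J\,U^\top\nabla(w^2)\le0$, and therefore
$$-\int\mathcal J\,w^2\,U^\top\nabla(F\circ\Gamma)\le2T|\beta|\,\|w\|\,\|\nabla_Tw\| .$$
On $Q\cap\mathcal Z$ we have $-U^\top\nabla(F\circ\Gamma)\ge|\beta|^2/K^2-|\beta|M\delta/K$ almost everywhere. This proves (3.12). □

For fixed problem constants and $\delta$ of order $\eta$ up to logarithms, the cost is $\tilde O(n\eta^{-4-2/m})$. The algorithm never identifies or enumerates the smooth pieces.

## Chapter 4. The nonlinearly constrained case

Add a constraint $h(x)\le0$, where $h$ is $L_h$-Lipschitz and evaluated exactly. Several constraints can be merged by taking their maximum. Following [1, 2], we keep the bounds and penalize only $h$:
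$$F_\omega=F+\omega\max(0,h).$$
Assumptions 1–3 hold for $F_\omega$ with Lipschitz constant $L+\omega L_h$, so Theorems 3.2.2 and 3.3.2 apply to it. To interpret their conclusion we use a quantitative Mangasarian–Fromovitz condition.

**Assumption 5.** *There is $\eta_h>0$ such that no $x\in X$ with $h(x)>0$ is $(\delta,\eta_h)$-stationary for $h$.*

**Proposition 4.1.** *Let Assumption 5 hold, with $\omega\ge2L/\eta_h$ and $\eta\le L$. If $x$ is $(\delta,\eta)$-stationary for $F_\omega$, then $h(x)\le L_h\delta$. Moreover, there are $\lambda\in[0,\omega]$ and $\hat x\in X$ with $|\hat x-x|<\delta$ such that*
$$\operatorname{dist}\big(0,\ \partial_\delta F(x)+\lambda\,\partial_\delta h(x)+N_X(\hat x)\big)\le\eta,$$
*and $\lambda=0$ if $h(x)<-L_h\delta$.*

*Proof.* Almost everywhere, $\nabla F_\omega=\nabla F+\omega\mathbf 1_{\{h>0\}}\nabla h$. So $\partial_\delta F_\omega(x)$ lies in the compact convex set $\partial_\delta F(x)+[0,\omega]\,\partial_\delta h(x)$, which gives $\lambda$.

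If $h(x)<-L_h\delta$, the indicator vanishes within distance $\delta$ of $x$, and we may take $\lambda=0$. If $h(x)>L_h\delta$, it equals one there, and we may take $\lambda=\omega$. The distance would then exceed $\omega\eta_h-L\ge\eta$, a contradiction. □

## Chapter 5. An illustration

A standard spherical cap argument shows that the errors are needed. Let $X=[-1,1]^n$, $x_0=0$ and $\delta=1$. For a unit vector $v$, let
$$F_v(x)=\max\Big\{-1,\ |x-(v^\top x)v|-\tfrac12v^\top x\Big\}.$$
This is the true objective of (1.1) with $f(x,y)=y$ and $g(x,y)=(y-F_v(x))^2$. It is convex, with $L\le2$ and $\Delta\le1$. Its derivative along $v$ equals $-1/2$ on the unit ball, so $G_1(0)\ge1/2$.

Consider any method that uses exact values only through decrease tests against the current iterate, and moves only after a successful test. This includes the three box-constrained algorithms of [1] and both versions of Algorithm DS.

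Until the first move, the trial points do not depend on $v$. A trial point $z\ne0$ can succeed only if $v^\top z\ge2|z|/\sqrt5$. For $v$ uniform on the sphere, this has probability at most $e^{-2n/5}$. Hence for some $v$ the method is still at $x_0$ after $\lfloor e^{2n/5}/2\rfloor$ trials, with probability at least $1/2$.

Now let the lower-level solver return $y(x)$ with a fresh error uniform on $[-\varepsilon,\varepsilon]$. Assumptions 2 and 3 hold with $B=2$ and $\Lambda=\varepsilon_0=0$. Take $\gamma=0$, $\eta=1/10$ and the parameters of Corollary 3.3.3. For every $v$, Algorithm DS with rule R reaches $\mathbb E\,G_1(x_{\rm out})^2\le1/100$ in $\tilde O(n)$ expected calls.

## Chapter 6. Conclusions

Random lower-level errors give plain direct search a polynomial complexity on every Lipschitz true objective. With random directions the cost is linear in the dimension up to logarithms, and dense directions are not needed for a polynomial bound.

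The results do not cover the algorithms of [1] as they stand. We omit extrapolation and stepsize adaptation, draw coordinates at random, and reflect at the bounds instead of projecting. We also need a fresh error at each call, including at the current iterate. Whether these restrictions can be lifted, and whether the exponent $2+2/m$ is sharp, remain open.
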